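\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{task}{Task}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\sctl}{\texttt{SCTL}}
\newcommand{\mb}{\mathbf{Mb}}
\newcommand{\an}{\mathbf{an}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A Short Proof of Locality in Causal Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor transfers between domains when its features separate the target variable from the context variables in the causal graph. The main theorem of Javidian, Pandey and Jamshidi says that the best such features can be found inside the \textit{Markov blanket} of the target, even with unmeasured confounders. We give a short proof from the definition of $m$-separation. One formula turns any separating set into a separating subset of the blanket that predicts at least as well in every domain. To verify the formula, we take a single path and examine its first noncollider and its last blocking collider. The proof invokes no theorem about graphical models, handles all context variables together, and gives existence and optimality at once.
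\end{abstract}

\section{Introduction}\label{sec:intro}
A regression learned in one population may fail in another. The causal approach to this problem represents the differences between populations by a set $C$ of \textit{context variables}, and predicts the target $T$ only from features that $m$-separate $T$ from $C$ \cite{magliacane,rojas}. There are exponentially many feature sets to examine. Javidian, Pandey and Jamshidi \cite[Theorem 1]{jpj} state that the search for the best one may be confined to the Markov blanket $\mb(T)$, and their algorithm \sctl{} rests on this theorem.

The theorem makes two claims: (1) \textit{existence}, that the blanket contains a separating set whenever there is one at all, and (2) \textit{optimality}, that no separating set predicts better than the best one in the blanket. The following example shows what a proof of both has to do.

\begin{example}[Moving a Separating Set into the Blanket]\label{ex:main}
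In Figure~\ref{fig:ex}, let each of $X_1,X_2,T,X_3$ be its parent plus independent standard Gaussian noise. The set $S=\{X_1,X_3\}$ separates $T$ from $C$ and has mean squared error $2/3$, but $X_1\notin\mb(T)$. Discarding $X_1$ destroys the separation. The parent set $\{X_2\}$ separates, but its error is $1$. A good replacement keeps the system variables in the blanket that are ancestors of $S$ or of $T$. This gives $\{X_2,X_3\}$, which separates and has error $1/2$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,thick,minimum size=8mm,inner sep=0pt},e/.style={->,>=latex,thick}]
\node[v] (c) at (0,0) {$C$};
\node[v,fill=gray!30] (x1) at (1.7,0) {$X_1$};
\node[v] (x2) at (3.4,0) {$X_2$};
\node[v] (t) at (5.1,0) {$T$};
\node[v,fill=gray!30] (x3) at (6.8,0) {$X_3$};
\node[v] (y) at (2.55,-1.3) {$Y$};
\draw[e] (c)--(x1); \draw[e] (x1)--(x2); \draw[e] (x2)--(t);
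\draw[e] (t)--(x3); \draw[e] (c)--(y); \draw[e] (t)--(y);
\end{tikzpicture}
\caption{The graph of Example~\ref{ex:main}, with $S$ shaded. Here $\mb(T)=\{X_2,X_3,Y,C\}$.}\label{fig:ex}
\end{figure}

We show that this replacement always works. The paper contributes the following.

\noindent$\bullet$ We prove the theorem of \cite{jpj}, including optimality and any number of context variables, from one elementary proposition (section~\ref{sec:theory}). The complete argument is in Appendix~\ref{app:proofs}.

\noindent$\bullet$ We obtain the shielding property of the blanket \cite[Theorem 2]{jpj} as a special case of that proposition, and deduce the correctness of the \sctl{} search (section~\ref{sec:sctl}).

\section{Related Work}\label{sec:related}
\textbf{Separation inside the Markov Blanket.} The closest earlier arguments are of three kinds.

(1) \textbf{The original proof} \cite{jpj} restricts separating sets to ancestors and then distinguishes four cases. It relies on three results of Richardson \cite[Theorems 1 and 2, Lemma 4]{richardson}, concerning augmented graphs and the ordered local Markov property. It is written out for one context variable and establishes existence. The set it constructs is not compared with separating sets outside the blanket; in Example~\ref{ex:main} that set is $\{X_2\}$.

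(2) \textbf{Local structure learning} uses the existence claim for a pair of vertices in an ancestral graph \cite[Theorem 1]{xie}. The recent proofs of Li et al.\ \cite{li-selection}, \cite[Lemma 3]{li-cycles}, which cover further graph classes, intersect the blanket with the vertices anterior to the pair. They build on two earlier facts: that the anterior set separates the pair if any set does, and that the blanket shields the target. These results do not concern prediction error.

(3) \textbf{Stable blankets} give optimality in directed acyclic graphs without hidden variables, on average over domains \cite[Theorem 3.5]{pfister} and in each domain \cite{kuhne}. For hidden variables, Xiang \cite{xiang} develops intervened sub-districts, sub-district colliders and stable frontiers, and K\"uhne, Schur and Peters \cite[Appendix C.7]{kuhne} follow this construction. It describes which vertices must be deleted for the blanket of the remaining graph to be a separating set. That description is more than the locality theorem needs: we let the competing set $S$ determine which vertices to keep.

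\medskip\noindent\textbf{Origin of the Ideas.} Markov blankets relative to ancestral sets appear in \cite{richardson}, and Cohen and Parmentier \cite{cohen} replace a separator by a blanket taken inside it. Our set is that of Li et al.\ with the ancestors of $S$ admitted as well. The two path operations we use are classical. Looking at the first noncollider is the idea behind D-SEP sets \cite[Chapter 6]{sgs}. Rerouting along a directed path comes from the theory of inducing paths \cite{sgs,rs}, and Xiang \cite[Section 3.2]{xiang} reroutes at the same collider as we do. The simplification lies in the statement to which we apply them, namely that the new set separates $T$ from $C$ \textit{and from the rest of $S$}. This one statement replaces the auxiliary theorems and constructions above.

\section{Theory}\label{sec:theory}
We first state the problem and the assumptions, and then the results. Graphical terms are defined in Appendix~\ref{app:defs}, and the proofs are in Appendix~\ref{app:proofs}.

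\subsection{Problem: Causal Domain Adaptation}\label{sec:problem}
Let $G$ be an acyclic directed mixed graph (ADMG) whose vertex set $V$ is partitioned into context variables $C$ and system variables $X$, with target $T\in X$. A \textit{separating set} is a set $S\subseteq X\setminus\{T\}$ that $m$-separates $T$ from $C$.

Let $P$ be the joint distribution of $V$. A \textit{domain} is a distribution $Q$ that has a density with respect to $P$ depending only on $C$. This includes every source or target domain $P(\,\cdot\mid C\in D)$ and every mixture of such domains, so single and multiple sources are treated alike. We take $T$ to be square integrable under $P$ and under the domains considered, and write
\[
\hat T_S=\E_P(T\mid S),\qquad R_Q(S)=\E_Q\big[(T-\E_Q(T\mid S))^2\big].
\]
The set $S$ has \textit{zero transfer bias} if $\E_Q(T\mid S)=\hat T_S$ holds $Q$-almost surely in every domain $Q$.

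\begin{task}[Best Separating Set]\label{task}
Given the source distribution $Q$, find a separating set of minimum risk $R_Q$, or report that no separating set exists.
\end{task}

This is the meaning of ``best'' in \cite[Appendix B]{jpj}. With $F=X\setminus\{T\}$, the \textit{incomplete information bias} $\E_Q(T\mid F)-\E_Q(T\mid S)$ has mean square $R_Q(S)-R_Q(F)$, so minimizing it is the same task.

\subsection{Assumptions}
The theorem needs only two of the causal domain adaptation (CDA) assumptions of \cite{jpj}.

\begin{assumption}[Exogeneity]\label{as:exo}
There is no directed edge from $X$ to $C$. Equivalently, $\an(C)=C$.
\end{assumption}

\begin{assumption}[Markov Condition]\label{as:markov}
Every $m$-separation in $G$ is a conditional independence under $P$.
\end{assumption}

These are contained in Assumptions 1(a) and 2(a) of \cite{jpj}. Faithfulness enters only in section~\ref{sec:sctl}, where separating sets have to be recognized by independence tests.

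\subsection{Theoretical Results}
The following is Theorem 1 of \cite{jpj}, with the gain in risk made explicit.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:exo} and~\ref{as:markov}, every separating set has zero transfer bias. For every separating set $S$ there is a separating set $B\subseteq\mb(T)$ such that, in every domain $Q$,
\begin{equation}\label{eq:risk}
R_Q(S)=R_Q(B)+\E_Q\big[(\hat T_B-\hat T_S)^2\big].
\end{equation}
Hence Task~\ref{task} can be solved by searching only the subsets of $\mb(T)$. Moreover, every best separating set gives the same predictor, $Q$-almost surely, as a best separating set inside $\mb(T)$.
\end{theorem}

The last sentence has to be about predictors, since adding an isolated variable to a best set gives another best set. All the graphical content of the theorem is in the next statement.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{as:exo}, let $S$ be a separating set and put
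\[
A=\an(S\cup C\cup\{T\}),\qquad B=(\mb(T)\cap A)\setminus C.
\]
Then $B$ $m$-separates $T$ from $Z=C\cup(S\setminus B)$.
\end{proposition}

The proof uses nothing about $\mb(T)$ except its definition by collider paths. The shielding property \cite[Theorem 2]{jpj} is the special case without context variables.

\begin{corollary}\label{cor:shield}
In any ADMG, $\mb(T)$ $m$-separates $T$ from $V\setminus(\mb(T)\cup\{T\})$.
\end{corollary}

\section{\sctl: Correctness of the Local Search}\label{sec:sctl}
Suppose that $P$ is also faithful to $G$, and that the blanket, the independence tests and the source risks are computed without error. Then \sctl{} \cite[Algorithm 1]{jpj} solves Task~\ref{task}, whichever of its two steps produces the output.

\noindent\textbf{Step 1.} If $\mb(T)\cap C=\emptyset$, the output is $\mb(T)$. This set is separating by Corollary~\ref{cor:shield}. It contains every set $B$ of Theorem~\ref{thm:main}, and adding features cannot increase $R_Q$, so it is best.

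\noindent\textbf{Step 2.} Otherwise, the algorithm minimizes the source risk over the sets $S\subseteq\mb(T)\setminus C$ with $T\indep C\mid S$. By the Markov condition and faithfulness, these are exactly the separating subsets of the blanket. By Theorem~\ref{thm:main}, the search fails only if $G$ has no separating set, and its minimizers are best among all separating sets.

\begin{remark}[Classification]
The proof of Theorem~\ref{thm:main} applies equally to the indicator of any event determined by $T$. So in every domain the conditional law of $T$ given $B\cup S$ depends only on $B$. For a target with finitely many values, the Bayes error of $B$ is therefore at most that of $S$.
\end{remark}

\section*{Conclusion}
Every separating set $S$ can be replaced by $(\mb(T)\cap\an(S\cup C\cup\{T\}))\setminus C$ without losing invariance or information about the target. This follows from the inspection of one path, and it proves the locality theorem behind \sctl. Like the original theorem, it concerns population quantities and says nothing about estimation from finite samples.

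\appendix

\section{Basic Definitions and Concepts}\label{app:defs}
An ADMG is a finite graph with directed edges ($\to$), bidirected edges ($\leftrightarrow$) and no directed cycle. A \textit{path} is a sequence of distinct vertices with a specified edge between each consecutive pair. The set $\an(W)$ of \textit{ancestors} of $W$ consists of $W$ and all vertices with a directed path into $W$. Thus $\an(\an(W))=\an(W)$.

\begin{definition}[$m$-Separation]
An inner vertex of a path is a \textit{collider} if both of its edges on the path have an arrowhead at it, and a \textit{noncollider} otherwise. A path with endpoints outside $W$ is \textit{$m$-connecting} given $W$ if its noncolliders lie outside $W$ and its colliders lie in $\an(W)$. The set $W$ \textit{$m$-separates} $T$ from $Z$ if no path from $T$ to a vertex of $Z$ is $m$-connecting given $W$. Here $\{T\}$, $Z$ and $W$ are disjoint, and $Z$ or $W$ may be empty.
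\end{definition}

\begin{definition}[Markov Blanket]
A \textit{collider path} is a path with no noncollider, for instance a single edge. As in \cite[Section 3.3]{jpj}, $\mb(T)$ is the set of vertices other than $T$ that are joined to $T$ by a collider path.
\end{definition}

The distribution $P$ is \textit{faithful} to $G$ if the converse of Assumption~\ref{as:markov} holds.

\section{Proofs of Theoretical Results}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that a path from $T$ to $Z$ is $m$-connecting given $B$. Cut it at its first vertex $z\in Z$ and call the result $\pi$. No inner vertex of $\pi$ is in $C$, no noncollider is in $B$, and every collider is in $\an(B)\subseteq A$.

\textit{The first noncollider.} Suppose that $\pi$ has a noncollider, and let $v$ be the first one. Then $v\in\mb(T)$. Some edge of $\pi$ is directed out of $v$, and following the arrows along $\pi$ from there leads to a collider or an endpoint. These all lie in $A$, so $v\in A$. Hence $v\in B$, a contradiction. So $\pi$ is a collider path and $z\in\mb(T)\cap A$. Since $z\notin B$, we get $z\in C$.

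\textit{The last blocking collider.} As $S$ is separating, some collider of $\pi$ lies outside $\an(S)$. Let $w$ be the last one. It lies in $A$, but neither in $\an(S)$ nor in $\an(C)=C$. So there is a directed path from $w$ to $T$, and this path avoids $\an(S)\cup C$. All vertices of $\pi$ after $w$ lie in $\an(S)\cup C$. Therefore $T\gets\cdots\gets w$, continued along $\pi$ from $w$ to $z$, repeats no vertex. Its inner vertices up to and including $w$ are noncolliders outside $S$, and the later ones are colliders in $\an(S)$. It thus $m$-connects $T$ to $z\in C$ given $S$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be separating and take $B$ from Proposition~\ref{prop:main}. Then $B$ is a separating subset of $\mb(T)$, and the Markov condition gives
\[
\E_P(T\mid S,C)=\hat T_S,\qquad \E_P(T\mid B,S,C)=\hat T_B.
\]
Reweighting by a function of $C$ does not change a conditional expectation whose conditioning variables include $C$. So both identities hold with $\E_Q$ in place of $\E_P$. The tower property gives $\E_Q(T\mid S)=\hat T_S$ and $\E_Q(T\mid B)=\hat T_B$, which is zero transfer bias. By the second identity, $T-\hat T_B$ is orthogonal in $L^2(Q)$ to $\hat T_B-\hat T_S$, and \eqref{eq:risk} follows. If $S$ is best, then \eqref{eq:risk} forces $B$ to be best and $\hat T_B=\hat T_S$ $Q$-almost surely.
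\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shield}]
Apply Proposition~\ref{prop:main} with $C=\emptyset$ and $S=V\setminus\{T\}$.
\end{proof}

This completes the proofs. We end with two variations on the hypotheses.

\begin{remark}[The Markov Condition for Single Variables]
Appendix A of \cite{jpj} displays the Markov condition for pairs of single variables. That form suffices. Write $Z=\{z_1,\dots,z_k\}$. A path from $T$ to $z_i$ that is $m$-connecting given $B\cup\{z_1,\dots,z_{i-1}\}$ has its noncolliders outside $B$ and its colliders in $A$. The proof of Proposition~\ref{prop:main} used only these two properties, so no such path exists. Hence $T\indep z_i\mid B,z_1,\dots,z_{i-1}$ for each $i$, and the contraction rule for conditional independence gives $T\indep Z\mid B$.
\end{remark}

\begin{remark}[Dropping Exogeneity]
Assumption~\ref{as:exo} is used only in the last paragraph of the proof of Proposition~\ref{prop:main}, and it can be avoided by rerouting at both ends. The preceding paragraph supplies a path from $T$ to $C$ with colliders in $A$ and noncolliders outside $S$. Choose such a path $\pi$ with the fewest colliders. Since $S$ is separating, some collider $w$ is outside $\an(S)$. So a directed path $\rho$ that avoids $S$, possibly of length zero, leads from $w$ to $T$ or to $C$. If $\rho$ ends at $T$, follow $\rho$ backwards from $T$ to the last vertex of $\pi$ that lies on $\rho$, and continue along $\pi$. If $\rho$ ends in $C$, follow $\pi$ to its first vertex on $\rho$, and continue along $\rho$. Either way we obtain a path of the same kind with fewer colliders, a contradiction. The proposition therefore holds for every $C\subseteq V\setminus\{T\}$. In particular, it gives the existence claim for an arbitrary pair of vertices of an ADMG.
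\end{remark}

\end{document}
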